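\documentclass[a4paper,UKenglish]{lipics-v2021}
\usepackage{amsmath,amssymb}
\nolinenumbers
\newcommand{\Sr}{\mathcal{R}}
\newcommand{\NPi}{\mathrm{NP}_{\infty}(\Sr)}
\newcommand{\NPt}{\mathrm{NP}^{=}_{\infty}(\Sr)}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\coNP}{\mathrm{coNP}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\collapse}{\coNP\subseteq\NP/\poly}
\newcommand{\Mon}{\mathcal{M}}

\title{When Do Semiring Turing Machines Need to Compare Their Inputs?
The Linear and the Finite Idempotent Case}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\titlerunning{When Do Semiring Turing Machines Need to Compare Their Inputs?}
\authorrunning{Claude}
\Copyright{Claude}

\begin{document}
\maketitle

\begin{abstract}
Semiring Turing Machines (SRTMs), in the form given by Badia et al.\
(Fagin's Theorem for Semiring Turing Machines, 2025), are by design unable to
branch on the semiring values in their input. They therefore compute only
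polynomials in these values. We ask whether this is all that the restriction
costs: if a polynomial-time SRTM that may test its input values computes a
family of polynomials, can the tests be eliminated? Over the Boolean semiring
they can, by a classical result on monotone NP.

Assuming $\coNP\not\subseteq\NP/\poly$, we answer the question for every
commutative idempotent semiring that is linearly ordered or finite. In the
linearly ordered case, tests can always be eliminated if and only if every
product equals the product of boundedly many of its factors. Thus elimination
holds for min-max semirings and fails for the tropical, arctic, Viterbi and
\L{}ukasiewicz semirings. In the finite case we obtain a dichotomy with a
decidable criterion. The positive halves of both dichotomies are unconditional.
For a finite commutative idempotent semiring with a non-trivial multiplicative
subgroup, test elimination is equivalent to $\NP=\coNP$.
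\end{abstract}

\section{Introduction}

\textbf{Background and Motivation.}
A monotone problem in NP can be decided by a non-deterministic machine that uses
its input only positively. The machine guesses an accepted input and checks that
the actual input lies above it. This fact, found in the work of Grigni and
Sipser~\cite{GS} and of Stewart~\cite{Stewart}, is special to non-determinism.
Its analogues fail for polynomial-size circuits~\cite{Razborov} and for
first-order logic on finite structures~\cite{AG}.

Semiring Turing Machines (SRTMs) carry positive access to the input over to
arbitrary semirings. They were introduced by Eiter and Kiesel~\cite{EK} and
revised by Badia, Droste, Eiter, Kiesel, Noguera and Paul~\cite{BDEKNP}, who
showed that the resulting class $\NPi$ is captured by weighted existential
second-order logic on ordered structures. An SRTM may use an input value as the
weight of a transition, but it may not look at that value. This is an explicit
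design requirement in~\cite{BDEKNP}, and one reason for the revision was that
the original model violated it.

One consequence of the requirement is intended: the output is a polynomial in
the input values. There could be a second one. Algorithms for evaluating
polynomials often compare their inputs, as Kruskal's algorithm does for the
spanning tree polynomial over the tropical semiring. So $\NPi$ might miss
polynomials that an SRTM could evaluate quickly if it were allowed to compare.
We call a semiring \emph{transparent} if this does not happen, and we ask which
semirings are transparent.

\medskip\noindent
\textbf{Our contribution.}
All our semirings are commutative. A standard argument shows that infinite
subsemirings of fields, such as $\mathbb N$, $\mathbb R_{\ge0}$ and
$\mathbb N[X]$, are transparent (Proposition~\ref{prop:generic}). Our subject is
idempotent semirings, for which we prove two dichotomies.

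The first concerns semirings whose natural order is linear
(Theorem~\ref{thm:linear}). Such a semiring is transparent if every product
equals the product of boundedly many of its factors. Otherwise it is not
transparent, unless $\collapse$. One explicit function, which uses only
comparisons between two inputs, is a witness for all the negative cases. These
include the tropical semiring.

The second concerns finite idempotent semirings (Theorem~\ref{thm:finite}). We
divide them, by a decidable criterion, into \emph{tame} and \emph{wild} ones.
Tame semirings are transparent. Over a wild semiring, tests can be eliminated
with the help of polynomial advice if and only if $\collapse$. If the semiring
has a non-trivial multiplicative subgroup, transparency itself is equivalent to
$\NP=\coNP$ (Theorem~\ref{thm:group}). This already happens for a semiring with
four elements.

\medskip\noindent
\textbf{Related Work.}
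The closest earlier result we know is the Boolean one~\cite{GS,Stewart}, whose
guess-and-check idea underlies our positive results. The limited distinction
oracles of~\cite{BDEKNP} are a special kind of test. They are shown there to
yield functions that are not polynomials, which leaves our question untouched.
Barlag et al.~\cite{Barlag} prove a Fagin theorem for machines and logics with
comparisons over semirings, for decision problems. Brinke, Dawar, Gr\"adel and
Pago~\cite{BDGP} study first-order preservation theorems in semiring semantics,
for extensions, subinterpretations and homomorphisms. Komarath, Mittal and
Sarma~\cite{KMS} study analogues of VP and VNP over min-plus semirings. For
\emph{deterministic} tropical computation, comparisons are known to save a
superpolynomial amount~\cite{JS}. The example there is the spanning tree
polynomial, which an SRTM computes without tests by guessing the tree. To our
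knowledge, test elimination for SRTMs has not been considered before.

Several of our tools have precedents. Karp and Papadimitriou~\cite{KP} derived a
collapse from the existence of NP descriptions of the facets of polytopes, and we
do so from NP descriptions of monomials. Our test points resemble those in
Chen's collapsibility~\cite{Chen}, and the gap between tame and wild is similar
in spirit to Zhuk's gap for generating sets of powers~\cite{Zhuk}. Listing
candidates by means of the Sauer--Shelah lemma is a technique from the theory of
approximable sets~\cite{BKS}.

\section{Technical Preliminaries}

Throughout, $\Sr=(R,\oplus,\otimes,0,1)$ is a commutative semiring with $0\ne1$,
and we write $ab$ for $a\otimes b$. It is \emph{idempotent} if $a\oplus a=a$ for
all $a$. In that case we write $a\le b$ for $a\oplus b=b$. This is a partial
order with least element $0$ and join $\oplus$, and multiplication is monotone.
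An idempotent semiring is \emph{linear} if $\le$ is total, and \emph{absorptive}
if $1$ is its greatest element.

Linear semirings include the min-max semirings over bounded chains, the tropical
semiring $(\mathbb R_{\ge0}\cup\{\infty\},\min,+,\infty,0)$, the arctic semiring
$(\mathbb R_{\ge0}\cup\{-\infty\},\max,+,-\infty,0)$, the Viterbi semiring
$([0,1],\max,\cdot,0,1)$, and the \L{}ukasiewicz semiring on $[0,1]$ with sum
$\max$ and product $\max(0,a+b-1)$.

A \emph{monomial} is an expression $sx^k=sx_1^{k_1}\cdots x_n^{k_n}$ with
$s\in R$ and $k\in\mathbb N^n$. A \emph{polynomial} is a finite sum of
monomials. We call $1,\dots,n$ \emph{positions} and the elements of $R^n$
\emph{points}. Unless we say otherwise, equations and inequalities between
polynomials refer to the functions they define on $R^n$.

We use the following results.
\begin{itemize}
\item (Valiant--Vazirani~\cite{VV}) There is a randomized polynomial-time map on
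Boolean formulas that always preserves unsatisfiability and that, with
inverse-polynomial probability, sends a satisfiable formula to one with exactly
one satisfying assignment.
\item (Sauer--Shelah~\cite{Sauer}) If $A\subseteq\{0,1\}^\ell$ omits some pattern
on every set of $t$ coordinates, then $|A|\le(\ell+1)^t$.
\item (B\"uchi--Elgot--Trakhtenbrot, see~\cite{Thomas}) A monadic second-order
sentence on finite words can be effectively converted into an equivalent finite
automaton.
\end{itemize}
By Yap's theorem~\cite{Yap}, $\collapse$ implies that the polynomial hierarchy
collapses to its third level.

\section{Semiring Turing Machines with Tests}

An SRTM~\cite{BDEKNP} is a non-deterministic Turing machine whose inputs are
strings in $(\Sigma\cup R)^*$, for a finite alphabet $\Sigma$. A cell that holds
an input value shows the machine only a placeholder $\mathcal X$. The placeholder
may be overwritten, and the value stays in the cell. The other cells hold the
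value $0$. The weight of a transition is either one of finitely many constants or
the value in the current cell. The output $\lVert M\rVert$ is the sum, over all
computation paths, of the product of the weights on the path. The class $\NPi$
consists of the functions computed in this way in polynomial time.

We describe SRTMs informally. They can carry out any classical non-deterministic
computation with weight $1$, reject by using weight $0$, and multiply by a
constant or by the $i$th input value.

The \emph{shape} $w$ of an input is obtained by replacing its values
$a_1,\dots,a_n$ by $\mathcal X$. A function $f\colon(\Sigma\cup R)^*\to R$ thus
consists of functions $f_w\colon R^n\to R$, one for each shape. The paths of an
SRTM depend only on the shape, and the weight of each path is a monomial whose
coefficient is a product of constants. Hence every function in $\NPi$ is of the
following kind.

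\begin{definition}[Polynomial family]
A function $f$ is a \emph{polynomial family} if there is a finitely generated
subsemiring of $\Sr$ such that every $f_w$ is given by a polynomial with
coefficients in it.
\end{definition}

\begin{definition}[Tests]
A \emph{test} is an equation $p(y_1,\dots,y_e)=p'(y_1,\dots,y_e)$ between
polynomials. For a finite set $\Theta$ of tests and an input $\sigma$, the
\emph{table} $\mathrm{tab}_\Theta(\sigma)$ is the bit string listing the truth
values of these tests on all tuples of values in $\sigma$. The class $\NPt$
consists of the functions
$\sigma\mapsto\lVert M\rVert(\sigma\,\#\,\mathrm{tab}_\Theta(\sigma))$, where
$\Theta$ is finite and $M$ is a polynomial-time SRTM.
\end{definition}

Over an idempotent semiring, $y\le y'$ is a test. Over a finite semiring, the
tests $y=r$ reveal the whole input.

\begin{definition}[Transparency]
$\Sr$ is \emph{transparent} if every polynomial family in $\NPt$ belongs to
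$\NPi$. It is \emph{transparent with advice} if every such family is computed by
a polynomial-time SRTM without tests that also receives a binary string of
polynomial length depending only on the input length.
\end{definition}

Over the Boolean semiring, the polynomial families are the functions that are
monotone in the input values. Transparency is then the classical fact recalled
in the introduction.

\begin{remark}
Transparency is also a Lyndon-style preservation theorem. By
\cite[Theorem~12]{BDEKNP}, the logic $\mathrm{wESO}[\Sr]$ captures $\NPi$ on
ordered structures. Extend it by Boolean atoms that apply a test to weighted
atoms $W(\bar x)$. If we regard the new atoms as fresh ordinary relations, the
same theorem shows that the extension captures $\NPt$. So $\Sr$ is transparent
exactly when every sentence with tests that defines a polynomial family is
equivalent, on ordered structures, to a sentence without tests.
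\end{remark}

For the usual numerical semirings, tests are removed by the generic path argument
of algebraic complexity theory (see~\cite{BCSS}). This proof and all later ones
are in Appendix~\ref{app}.

\begin{proposition}\label{prop:generic}
Every infinite subsemiring of a field is transparent.
\end{proposition}

\section{Certifying and Hiding Monomials}

From now on $\Sr$ is idempotent. A polynomial is then the sum of the monomials
below it. A machine without tests can therefore guess a monomial $m$, verify
$m\le f_w$, and output $m$. The difficulty lies in the verification. Guessing
paths of the machine with tests yields lower bounds on $f_w$, but only at
polynomially many points.

\medskip\noindent
\textbf{When few points suffice.}
Call $\omega\ge1$ an \emph{exponent} of $\Sr$ if $r^{2\omega}=r^\omega$ for all
$r$. Every finite semiring has one. If $\Sr$ has an exponent, we fix the least
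one. Then $r^i=r^j$ whenever $i,j\ge\omega$ and $i\equiv j\pmod\omega$. So every
monomial equals a \emph{reduced} one, in which all $k_i<2\omega$.

\begin{definition}[Certified monomial]
The \emph{blocks} of a reduced monomial $m=sx^k$ are the sets
$\{i\mid k_i=j\}$ for $0\le j<2\omega$. A point is \emph{$d$-simple} for $m$ if,
on each block, it is constant outside at most $d$ positions. We call $m$
\emph{$d$-certified} if every polynomial $g$ with $m(a)\le g(a)$ at all
$d$-simple points $a$ satisfies $m\le g$.
\end{definition}

For finite $\Sr$, a monomial is \emph{irreducible} if it is not the sum of the
monomials strictly below it. By induction in the finite poset of functions
$R^n\to R$, every polynomial is a sum of irreducible monomials.

\begin{lemma}[Certification]\label{lem:cert}
Let $\Sr$ be idempotent with an exponent, and let $d\ge0$. Then $\Sr$ is
transparent if
(a) every reduced monomial is $d$-certified, or
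(b) $\Sr$ is finite and every irreducible reduced monomial is $d$-certified.
\end{lemma}

\noindent
\textbf{When few points do not suffice.}
The opposite situation is that exponentially many polynomials fail to lie above
$m$, while each point exposes only a few of them.

\begin{definition}[Hiding family]
A \emph{hiding family} provides, for every $\ell\ge1$, a monomial $m_\ell$,
polynomials $g_\alpha$ for $\alpha\in\{0,1\}^\ell$, and a set $\Mon_\ell$ of
monomials, all in $n(\ell)$ variables. We require that $1^{n(\ell)}$ be computable
from $1^\ell$ in polynomial time, that the coefficients of all $m_\ell$ and
$g_\alpha$ lie in one finite set, and that the following hold.
\begin{description}
\item[(H1)] The maps $(1^\ell,a)\mapsto m_\ell(a)$ and
$(\alpha,a)\mapsto g_\alpha(a)$ are in $\NPt$.
\item[(H2)] From $1^\ell$ and the table of a point $a$, for a fixed set of tests,
one can compute in polynomial time a list $L(a)\subseteq\{0,1\}^\ell$ such that
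$m_\ell(a)\le g_\alpha(a)$ for all $\alpha\notin L(a)$.
\item[(H3)] Whenever $m_\ell$ equals a sum of monomials, some summand is in
$\Mon_\ell$. No member of $\Mon_\ell$ lies below any $g_\alpha$.
\item[(H4)] For any fixed $c_1,\dots,c_h\in R$, deciding whether
$c_1^{e_1}\cdots c_h^{e_h}x^k\in\Mon_\ell$, with $\ell$, $e$ and $k$ in unary, is
in $\mathrm P/\poly$.
\end{description}
\end{definition}

\begin{lemma}[Hiding]\label{lem:hide}
If an idempotent semiring has a hiding family and is transparent with advice,
then $\collapse$.
\end{lemma}

The function that resists test elimination takes a Boolean formula $\varphi$ in
$\ell$ variables and a point $a$, and returns
\begin{equation}\label{eq:hard}
f(\varphi,a)=
\begin{cases}
m_\ell(a)&\text{if $\varphi$ is unsatisfiable,}\\
\bigoplus_{\alpha\models\varphi}g_\alpha(a)&\text{otherwise.}
\end{cases}
\end{equation}
The case distinction looks like a coNP question. With tests, however, it is
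enough to evaluate $\varphi$ on the members of $L(a)$.

\section{A Dichotomy for Linear Semirings}

\begin{definition}[Bounded products]
$\Sr$ has \emph{bounded products} if there is a $d\ge1$ such that every finite
sequence in $R$ has a subsequence of length at most $d$ with the same product.
\end{definition}

In other words, the multiplicative monoid has a finite Davenport constant. Every
finite semiring has bounded products, because a long sequence has two prefixes
with the same product.

\begin{theorem}\label{thm:linear}
Let $\Sr$ be a commutative idempotent semiring.
\begin{enumerate}
\item If $\Sr$ is linear or absorptive and has bounded products, then it is
transparent.
\item If $\Sr$ is linear and does not have bounded products, then it is not
transparent, even with advice, unless $\collapse$.
\end{enumerate}
\end{theorem}

For the second part we always use the same hiding family, in the variables
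$x_{i,0},x_{i,1}$ for $1\le i\le\ell$:
\begin{equation}\label{eq:linear}
m_\ell=\bigotimes_{i=1}^{\ell}x_{i,0}x_{i,1},
\qquad
g_\alpha=\bigoplus_{i=1}^{\ell}x_{i,\alpha_i}^2\bigotimes_{j\ne i}x_{j,0}x_{j,1}.
\end{equation}

\begin{example}[Tropical semiring]
For finite costs and in ordinary arithmetic, $m_\ell(a)$ is the sum of all costs,
and $g_\alpha(a)=m_\ell(a)+\min_i(a_{i,\alpha_i}-a_{i,1-\alpha_i})$. So
$g_\alpha(a)$ is more expensive than $m_\ell(a)$ only if $\alpha$ selects the
strictly larger cost from every pair. A machine with comparisons finds the only
candidate for such an $\alpha$, and it may safely offer the value $m_\ell(a)$
whenever the candidate falsifies $\varphi$. A machine without comparisons must
offer $m_\ell$ for all points or for none.
\end{example}

Min-max semirings have bounded products with $d=1$. With bounded products, an
element has at most $d+1$ distinct powers, and no such bound holds in the other
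four linear semirings listed above.

\begin{corollary}
Min-max semirings, finite linear semirings and finite absorptive semirings are
transparent. Unless $\collapse$, the tropical, arctic, Viterbi and \L{}ukasiewicz
semirings are not.
\end{corollary}

\begin{remark}
Linearity is needed in the second part. In a bounded distributive lattice,
$sx^k\le g$ holds as soon as it holds at the point that is $1$ where $k_i>0$ and
$0$ elsewhere. So these lattices are transparent by Lemma~\ref{lem:cert}(a),
although infinite Boolean algebras do not have bounded products.
\end{remark}

\section{A Dichotomy for Finite Idempotent Semirings}

Finite semirings always have bounded products, so they need another criterion.

\begin{definition}[Tame and wild]
A finite idempotent semiring is \emph{tame} if, for some $d$, all its irreducible
reduced monomials are $d$-certified. Otherwise it is \emph{wild}.
\end{definition}

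\begin{theorem}\label{thm:finite}
Let $\Sr$ be a finite commutative idempotent semiring.
\begin{enumerate}
\item If $\Sr$ is tame, or if $\NP=\coNP$, then $\Sr$ is transparent.
\item If $\Sr$ is wild, then it is transparent with advice if and only if
$\collapse$.
\item It is decidable from the operation tables whether $\Sr$ is tame.
\end{enumerate}
In particular, unless $\collapse$, $\Sr$ is transparent if and only if it is tame.
\end{theorem}

The main step starts from one irreducible monomial that is not $d$-certified, for
a suitable computable $d$. We add variables to it and write an encoding of
$\alpha$ into the point where certification fails. The encoding is designed so
that any point exposes only polynomially many $\alpha$, and these can be listed
efficiently.

A \emph{multiplicative subgroup} is a subset of $R$ that is a group under
$\otimes$. Its identity need not be $1$. In the presence of a non-trivial one we
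can dispense with advice.

\begin{theorem}\label{thm:group}
A finite commutative idempotent semiring with a non-trivial multiplicative
subgroup is transparent if and only if $\NP=\coNP$.
\end{theorem}

An instance is the four-element semiring of subsets of $\{+1,-1\}$, with union
and elementwise product. Subgroups are not the only obstruction.

\begin{proposition}\label{prop:aperiodic}
There is a commutative idempotent semiring with $16$ elements that satisfies
$r^2=r^3$ and is not transparent unless $\collapse$.
\end{proposition}

\section{Conclusion}

Over infinite subsemirings of fields, forbidding SRTMs to inspect their input
values excludes only functions that are not polynomial families. Over idempotent
semirings it can exclude more. Assuming $\coNP\not\subseteq\NP/\poly$,
Theorems~\ref{thm:linear} and~\ref{thm:finite} say exactly when it does in the
linear and in the finite case. Under that assumption, adding comparisons to
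weighted existential second-order logic defines new tropical polynomials.

\medskip\noindent
\textbf{Outlook.}
We have not classified the infinite idempotent semirings that are not linear, nor
the finite semirings that are not idempotent. In the latter, a machine must also
control how many certificates it finds for each monomial. We also do not know
whether transparency of the tropical semiring, or of an arbitrary wild semiring,
implies $\NP=\coNP$.

\appendix
\section{Appendix: Full Proofs}\label{app}

\subsection{Subsemirings of fields}

\begin{proof}[Proof of Proposition~\ref{prop:generic}]
Let $M$ compute the polynomial family $f$ with tests $\Theta$. Whether an
instance $p(x_{i_1},\dots,x_{i_e})=p'(x_{i_1},\dots,x_{i_e})$ of a test is an
identity of formal polynomials depends only on the test and on which indices
coincide. So an SRTM can write down the table in which exactly these instances
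are true, and run $M$ with it. Let $g_w$ be the polynomial it computes on shape
$w$. Let $h$ be the product, taken over the field, of the differences $p-p'$ of
all other instances. Then $h$ is a non-zero formal polynomial, and the table is
correct wherever $h$ does not vanish. Hence $(f_w-g_w)h$ vanishes on $R^n$. As
$R$ is infinite, this product is the zero polynomial, and so $f_w=g_w$.
\end{proof}

\subsection{Certification and hiding}

We use several times that a join in a semilattice with $q$ elements is already
attained by at most $q$ of its terms.

Let $\Sr$ be finite and idempotent. For a point $z$ and $c\in R$, let $g_{z,c}$
be the sum of all reduced monomials $\mu$ with $\mu(z)\le c$. This is the
greatest polynomial whose value at $z$ is at most $c$. The pairs
$(\mu(z),\mu(a))$, for all monomials $\mu$, form the multiplicative submonoid
$P(z,a)$ of $R^2$ generated by the diagonal and the pairs $(z_i,a_i)$. Thus
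\begin{equation}\label{eq:pairs}
g_{z,c}(a)=\bigoplus\{v\mid (u,v)\in P(z,a),\ u\le c\}.
\end{equation}
For fixed $c$, this value depends only on the \emph{set} of pairs $(z_i,a_i)$,
and it is monotone in that set.

\begin{lemma}\label{lem:regular}
Let $\Sr$ be finite and idempotent.
\begin{enumerate}
\item A reduced monomial $m$ fails to be $d$-certified if and only if there are
$z$ and $c$ such that $m(z)\not\le c$ and $m(a)\le g_{z,c}(a)$ at all $d$-simple
points $a$.
\item Regard $k$ as a word over $\{0,\dots,2\omega-1\}$. For given $s,s'\in R$
and $d$, each of the following conditions defines an effectively regular
language: $sx^k$ is irreducible; $sx^k$ is $d$-certified; $sx^k=s'x^{k'}$, where
$(k,k')$ is read as a word of pairs.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) If such $z$ and $c$ exist, then $g_{z,c}$ shows that $m$ is not
$d$-certified. Conversely, let $g$ show this. Choose $z$ with
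$m(z)\not\le g(z)$ and put $c=g(z)$. Then $g\le g_{z,c}$.

(2) A point is a labelling of the positions by a finite set. A reduced monomial
is such a labelling together with one of finitely many coefficients. Monadic
second-order logic can therefore quantify over both. It can express $\mu(a)=r$,
since a finite automaton computes the product. Hence it can express equality and
inequality of monomials. For fixed $d$ it can also express that a point is
$d$-simple.

Now $m$ fails to be irreducible if and only if, for every $a$, there are at most
$|R|$ reduced monomials strictly below $m$ whose values at $a$ sum to $m(a)$.
Similarly, $m(a)\le g_{z,c}(a)$ if and only if there are at most $|R|$ reduced
monomials $\mu$ with $\mu(z)\le c$ whose values at $a$ sum to at least $m(a)$.
With (1), all three conditions are expressible, and the
B\"uchi--Elgot--Trakhtenbrot theorem applies.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cert}]
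Any $e$ elements of $R$ have at most $(2\omega)^e$ distinct products. By
idempotence they generate a subsemiring of size at most $2^{(2\omega)^e}$. Let $M$
compute the polynomial family $f$ with tests $\Theta$. Choose a finite
subsemiring $C$ that contains the constants of $M$ and $\Theta$ and the
coefficients of $f$. In case (b), take $C=R$.

A $d$-simple point has at most $e=2\omega(d+1)$ distinct entries. For $b\in R^e$,
consider the subsemiring generated by $C$ and $b$, with the elements of $C$ and
the entries of $b$ as distinguished constants. These structures have bounded
size, so they fall into finitely many isomorphism types. Let $R_0$ be a finite
subsemiring of $\Sr$ that contains a representative of each type. An isomorphism
fixing $C$ commutes with all polynomials over $C$ and preserves and reflects
$\le$. So, for a reduced monomial $m$ over $C$, we have $m(a)\le f_w(a)$ at all
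$d$-simple points if and only if this holds at those in $R_0^n$. There are
polynomially many of the latter.

On an input of shape $w$, the new machine does the following.
\begin{enumerate}
\item It guesses a reduced monomial $m$ over $C$. In case (b) it rejects unless
$m$ is irreducible, which it checks by Lemma~\ref{lem:regular}.
\item For each $d$-simple point $a\in R_0^n$, it computes the table of $a$ and
guesses $|R_0|$ paths of $M$ on $w$ with that table, allowing repetitions. It
evaluates their weights at $a$ and rejects unless their sum is at least $m(a)$.
This is a classical computation with the operation tables of $R_0$.
\item It multiplies by the value of $m$ at the actual input.
\end{enumerate}
Step 2 can succeed if and only if $m\le f_w$ at all $d$-simple points. By
hypothesis, this means $m\le f_w$. By idempotence, the number of successful paths
is irrelevant. The output is thus the sum of all monomials that pass step 1 and
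lie below $f_w$. In both cases this sum is $f_w$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hide}]
Define $f$ by~\eqref{eq:hard}, with value $0$ on inputs of any other shape. It is
a polynomial family. Let $\varepsilon(\varphi,a)$ be $1$ if no member of $L(a)$
satisfies $\varphi$, and $0$ otherwise. We claim that
\[
f(\varphi,a)=\varepsilon(\varphi,a)\,m_\ell(a)\ \oplus
\bigoplus_{\alpha\models\varphi}g_\alpha(a).
\]
This is clear if $\varphi$ is unsatisfiable or if $\varepsilon(\varphi,a)=0$. In
the remaining case, $\varphi$ has a solution $\alpha\notin L(a)$, and
$g_\alpha(a)$ absorbs $m_\ell(a)$ by (H2). By (H1) and (H2), the right-hand side
is in $\NPt$.

Suppose that a polynomial-time SRTM $M$ with advice computes $f$ without tests.
Let $B$ be the set of formulas $\varphi$ such that some path of $M$ on the shape
$(\varphi,\mathcal X^{n(\ell)})$ has its monomial in $\Mon_\ell$. A classical
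machine can guess a path and count how often each constant and each input value
is used as a weight. So $B\in\NP/\poly$ by (H4).

If $\varphi$ is unsatisfiable, the monomials of the paths sum to $m_\ell$, and
$\varphi\in B$ by (H3). If $\varphi$ has exactly one solution $\alpha$, they all
lie below $g_\alpha$, and $\varphi\notin B$ by (H3).

Apply the Valiant--Vazirani map independently, polynomially many times, to a
formula of length $N$. If the formula is unsatisfiable, all results are in $B$.
If it is satisfiable, the probability that all are in $B$ is below $2^{-N}$. By
the union bound, one choice of random bits is correct for all formulas of length
$N$. With these bits as further advice, unsatisfiability is in $\NP/\poly$.
\end{proof}

\subsection{Linear semirings}

\begin{proof}[Proof of Theorem~\ref{thm:linear}(1)]
Let $d$ bound the products. Every $r$ is comparable with $1$, so its powers form
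a monotone sequence. Since $r^{d+1}=r^j$ for some $j\le d$, we get
$r^d=r^{d+1}$. In particular, $\Sr$ has an exponent. We verify condition (a) of
Lemma~\ref{lem:cert}.

Let $m=sx^k$ be reduced, let $g\ge m$ at all $d$-simple points, and let $a$ be
any point. Put $r=m(a)$. We must show $r\le g(a)$, and may assume $r\ne0$. Split
the factors of $a^k$ so that $a^k=PQ=P$, where $P$ has at most $d$ factors. Every
factor $y$ of $Q$ satisfies $Q^dy=Q^d$. As $P=PQ^d$, it follows that $Py=P$.

Let $I$ be the set of positions that contribute a factor to $P$. Define $a'$ to
agree with $a$ on $I$, to be $1$ at the other positions with $k_i>0$, and to be
$0$ where $k_i=0$. Then $a'$ is $d$-simple and $m(a')=sP=r$. Moreover, $ra_i=r$
whenever $i\notin I$ and $k_i>0$.

Let $\mu_1,\dots,\mu_h$ be the monomials of $g$ that do not vanish at $a'$, so
that $r\le\bigoplus_j\mu_j(a')$. They involve only variables with $k_i>0$. Hence
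$\mu_j(a)=\mu_j(a')t_j$ for some $t_j$ with $rt_j=r$.

If $\Sr$ is linear, then $r\le\mu_j(a')$ for some $j$, and
$r=rt_j\le\mu_j(a)\le g(a)$. If $\Sr$ is absorptive, then $t=t_1\cdots t_h$ lies
below every $t_j$, and $r=rt\le\bigoplus_j\mu_j(a')t_j\le g(a)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}(2)]
By Lemma~\ref{lem:hide}, it suffices to show that~\eqref{eq:linear} gives a
hiding family. Let $\Mon_\ell$ consist of the monomials $s\,m_\ell$, with all
exponents equal to $1$, that lie below no $g_\alpha$.

Condition (H1) is clear. For (H2), note that $m_\ell(a)\le g_\alpha(a)$ as soon
as $a_{i,\alpha_i}\ge a_{i,1-\alpha_i}$ for some $i$. By linearity at most one
$\alpha$ fails this condition, and the test $y\le y'$ finds it. For (H4), inputs
of a given length involve only polynomially many tuples $(\ell,e_1,\dots,e_h)$,
so the advice can list the answers. The second half of (H3) holds by definition.
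It remains to prove the first half.

Call a sequence \emph{irredundant} if no proper subsequence has the same product.
By assumption there are arbitrarily long irredundant sequences. Their
subsequences are irredundant too, and none of their entries is $1$. So there is
an irredundant sequence $r_1,\dots,r_{2\ell},b,b'$ such that either
\[
\text{(i)}\quad r_1\le\dots\le r_{2\ell}\le b\le b'<1
\qquad\text{or}\qquad
\text{(ii)}\quad r_1\ge\dots\ge r_{2\ell}\ge b\ge b'>1 .
\]
Put $P=r_1\cdots r_{2\ell}$ and $p_i=r_{2i-1}r_{2i}$. Since $Pb\ne P$, we have
$P\ne0$. Let $a$ be the point with entries $r_1,\dots,r_{2\ell}$.

Suppose that $m_\ell$ equals a sum of monomials. By linearity, some summand
$\mu=sx^k$ has $\mu(a)=P$. Thus $s\ne0$ and $\mu\le m_\ell$. Every variable
occurs in $\mu$, since otherwise setting that variable to $0$ and the others to
$1$ would give $s\le0$. We show that $\mu\in\Mon_\ell$.

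\emph{Case (i).} Evaluating at $(1,\dots,1)$ gives $s\le1$. If some exponent were
at least $2$, we would have $\mu(a)\le Pb<P$. So all exponents are $1$, and
$sP=P$. Given $\alpha$, set $x_{i,\alpha_i}=p_i$ and $x_{i,1-\alpha_i}=1$ for all
$i$. At this point $\mu$ has value $P$, whereas $g_\alpha$ has value
$\bigoplus_iPp_i\le Pb<P$. Hence $\mu\not\le g_\alpha$.

\emph{Case (ii).} Suppose that some exponent is at least $2$, and multiply the
corresponding entry of $a$ by $b$. At the new point $m_\ell$ has value $Pb$,
whereas $\mu$ has value at least $Pb^2\ge Pbb'>Pb$. This contradicts
$\mu\le m_\ell$. So again all exponents are $1$, and $sP=P$. Given $\alpha$, set
$x_{i,\alpha_i}=1$ and $x_{i,1-\alpha_i}=p_i$ for all $i$. At this point $\mu$
has value $P$. The $i$th summand of $g_\alpha$ has value $\bigotimes_{j\ne i}p_j$,
which is strictly below $P$ by irredundancy. By linearity the sum is also strictly
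below $P$. Hence $\mu\not\le g_\alpha$.
\end{proof}

\subsection{Finite semirings}

Let $\Sr$ be finite and idempotent, and put $q=|R|$. Take deterministic automata
for irreducibility from Lemma~\ref{lem:regular}, one for each coefficient. Compute
a positive multiple $\pi$ of $\omega$ such that, for every letter $j$, the words
$j^\pi$ and $j^{2\pi}$ induce the same map on the states of each automaton.
Irreducibility is invariant under permuting positions. It is therefore preserved
when a block of size at least $\pi$ grows by a multiple of $\pi$. Put
\[
D=(2q+1)\pi\qquad\text{and}\qquad d_0=qD .
\]

\begin{lemma}\label{lem:pump}
If some irreducible reduced monomial is not $d_0$-certified, then $\Sr$ has a
hiding family in which every $m_\ell$ is irreducible and reduced.
\end{lemma}

\begin{proof}
Let $m=sx^k$ be such a monomial. By Lemma~\ref{lem:regular} there are $z$ and $c$
with $m(z)\not\le c$ and $m\le g_{z,c}$ at all $d_0$-simple points. The
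\emph{type} of a position $i$ is $(k_i,z_i)$. A type is \emph{heavy} if at least
$D$ positions of $m$ have it, and \emph{light} otherwise. Let
$H_j=\{r\mid(j,r)\text{ is heavy}\}$ and $J=\{j\mid H_j\ne\emptyset\}$. Fix $t$
with $2^t\ge q^2$.

\medskip\noindent\emph{The construction.}
Given $\ell$, consider all triples $(j,S,F)$ in which $j\in J$, the set
$S\subseteq\{1,\dots,\ell\}$ has $t$ elements, and $F$ is a function
$\{0,1\}^S\to H_j$. For each triple, add to $m$ a \emph{bundle} of $q\pi$ new
positions with exponent $j$. This defines $m_\ell$, in $O(\ell^t)$ variables. For
$\alpha\in\{0,1\}^\ell$, extend $z$ to a point $z^\alpha$ by giving it the value
$F(\alpha|_S)$ throughout the bundle $(j,S,F)$. Put $g_\alpha=g_{z^\alpha,c}$, and
let $\Mon_\ell$ be the set of monomials that equal $m_\ell$ as functions.

Only blocks of size at least $D$ have grown, and they have grown by multiples of
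$\pi$. So $m_\ell$ is irreducible, which gives the first half of (H3). Likewise
only heavy types have gained positions, in multiples of $\omega$. Hence
$m_\ell(z^\alpha)=m(z)\not\le c$, while $g_\alpha(z^\alpha)\le c$. This gives the
second half of (H3). Condition (H4) follows from Lemma~\ref{lem:regular}, after
reducing the exponents. Condition (H1) follows from~\eqref{eq:pairs}, because
tests reveal the input.

For (H2), let $a$ be a point for $m_\ell$. Give each bundle a \emph{colour},
namely a value that $a$ takes at least $\pi$ times on it.

\medskip\noindent\emph{Claim.}
Suppose that for every $j\in J$ there is a $b_j\in R$ with the following
property: for each $r\in H_j$, some bundle with exponent $j$ has colour $b_j$ and
$z^\alpha$-value $r$. Then $m_\ell(a)\le g_\alpha(a)$.

\smallskip
To prove this, we compress $a$ to a $d_0$-simple point $a'$ for $m$. On positions
of light type, let $a'$ agree with $a$. Now let $(j,r)$ be a heavy type, held by
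$N\ge D$ positions of $m$. For $b\in R$, let $N_b$ count the positions of $m_\ell$
with exponent $j$, $z^\alpha$-value $r$ and $a$-value $b$. Then
$\sum_bN_b\equiv N\pmod\omega$, and $N_{b_j}\ge\pi\ge\omega$.

For $b\ne b_j$, put $N'_b=N_b$ if $N_b<\omega$. Otherwise let $N'_b$ be the number
in $[\omega,2\omega)$ congruent to $N_b$ modulo $\omega$. Finally put
$N'_{b_j}=N-\sum_{b\ne b_j}N'_b$. Then $N'_{b_j}\ge D-2q\omega\ge\omega$ and
$N'_{b_j}\equiv N_{b_j}\pmod\omega$. Let $a'$ take each value $b$ at exactly $N'_b$
of the $N$ positions of type $(j,r)$.

In all cases $N'_b$ and $N_b$ are equal, or they are congruent and both at least
$\omega$. So $m(a')=m_\ell(a)$, and every pair $(z_i,a'_i)$ occurs among the pairs
$(z^\alpha_i,a_i)$. A block $j$ contains at most $q$ types. Each light type has
fewer than $D$ positions, and each heavy type has fewer than $D$ positions at
which $a'$ differs from $b_j$. Thus $a'$ is $d_0$-simple. By~\eqref{eq:pairs},
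\[
m_\ell(a)=m(a')\le g_{z,c}(a')\le g_{z^\alpha,c}(a)=g_\alpha(a),
\]
which proves the claim.

\medskip\noindent\emph{The list.}
Fix $j\in J$ and $S$, and put $h=|H_j|\le q$. Among the $h^{2^t}$ functions $F$,
choose a set $\mathcal F$ of at least $h^{2^t}/q$ whose bundles $(j,S,F)$ all have
the same colour. There is a pattern $u_{j,S}\in\{0,1\}^S$ with
$\{F(u_{j,S})\mid F\in\mathcal F\}=H_j$, because otherwise
\[
|\mathcal F|\le(h-1)^{2^t}\le h^{2^t}(1-1/q)^{q^2}<h^{2^t}/q .
\]
Define
\[
L_j=\{\alpha\mid \alpha|_S\ne u_{j,S}\text{ for all }S\}
\qquad\text{and}\qquad L(a)=\bigcup_{j\in J}L_j .
\]
If $\alpha\notin L(a)$, then for each $j\in J$ some $S$ has $\alpha|_S=u_{j,S}$.
The colour of the corresponding $\mathcal F$ serves as $b_j$ in the claim, and so
$m_\ell(a)\le g_\alpha(a)$.

The patterns $u_{j,S}$ can be found from $a$ in polynomial time. To compute $L_j$,
list for $i=0,\dots,\ell$ the strings in $\{0,1\}^i$ that avoid $u_{j,S}$ for all
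$S\subseteq\{1,\dots,i\}$. Each list is obtained from the previous one by
appending a bit and discarding violations. Each has at most $(\ell+1)^t$ members
by the Sauer--Shelah lemma. This proves (H2).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Tame semirings are transparent by Lemma~\ref{lem:cert}(b). If $\Sr$ is wild and
transparent with advice, then $\collapse$ by Lemmas~\ref{lem:pump}
and~\ref{lem:hide}.

Next, let $f\in\NPt$ be a polynomial family computed by $M$. A reduced monomial
$m$ satisfies $m\le f_w$ if and only if, for every point $a$, there are $q$ paths
of $M$ on $w$ with the table of $a$ whose weights at $a$ sum to at least $m(a)$.
This is a $\Pi^p_2$ condition on $(w,m)$. If $\NP=\coNP$, it is in NP. If
$\collapse$, then $\NP/\poly=\coNP/\poly$. This class is then closed under
polynomially bounded universal quantification, so it contains the condition. An
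SRTM, with advice in the second case, computes $f$ by guessing $m$, verifying the
condition and outputting $m$. This completes parts 1 and 2.

For part 3, we show that $\Sr$ is tame if and only if all irreducible reduced
monomials are $d_0$-certified. The latter condition consists of $q$ inclusions
between effectively regular languages, so it is decidable. It clearly implies
tameness. Suppose that it fails, take the family of Lemma~\ref{lem:pump}, and fix
any $d$. The number of $d$-simple points for $m_\ell$ and the lengths of their
lists are polynomial in $\ell$. For large $\ell$, some $\alpha\in\{0,1\}^\ell$
therefore lies in none of these lists. Then $m_\ell\le g_\alpha$ at all $d$-simple
points, but not at $z^\alpha$. So the irreducible monomial $m_\ell$ is not
$d$-certified, and $\Sr$ is wild.
\end{proof}

\subsection{Two sources of hardness}

\begin{proof}[Proof of Theorem~\ref{thm:group}]
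One direction is in Theorem~\ref{thm:finite}(1). For the other, let $\gamma$ have
prime order $p$ in a multiplicative subgroup with identity $e=\gamma^0$. Note that
$\gamma^\omega=e$. Also $e\not\le\gamma$, since otherwise
$e\le\gamma\le\gamma^2\le\dots\le\gamma^p=e$. For $\alpha\in\{0,1\}^\ell$, put
\[
m=e\,x_1^\omega\cdots x_\ell^\omega
\qquad\text{and}\qquad
g_\alpha=\gamma\, m\bigotimes_{j=1}^{\ell}\ \bigoplus_{i=0}^{\omega-1}
(\gamma^{-\alpha_j}x_j)^i .
\]
For a formula $\varphi$ in $\ell$ variables, let $f(\varphi,\cdot)=m$ if $\varphi$
is unsatisfiable. Otherwise let $f(\varphi,\cdot)=g_{\alpha^*}$, where $\alpha^*$
is the lexicographically least solution. With value $0$ on other shapes, $f$ is a
polynomial family.

\medskip\noindent\emph{Computing $f$ with tests.}
Fix a point $a$. The element $u=m(a)$ satisfies $u^2=u$. The elements $y_j=ua_j$
and $\delta=u\gamma$ have $\omega$th power $u$, so they lie in the group $G$ of
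units of the monoid $uR$. Let $K$ be the subgroup generated by $\delta$ and all
$y_j$. Let $K_\alpha\subseteq K$ be the subgroup generated by the elements
$\delta^{-\alpha_j}y_j$. By idempotence, $g_\alpha(a)$ is the sum of the elements
of the coset $\delta K_\alpha$. Write $\kappa$ for the sum of the elements of $K$.
Then $m(a)\le\kappa$ and $g_\alpha(a)\le\kappa$, and $g_\alpha(a)=\kappa$ whenever
$\delta\in K_\alpha$.

Let $L(a)=\{\alpha\mid\delta\notin K_\alpha\}$. A subgroup of $G$ that omits
$\delta$ cannot contain both $y_j$ and $\delta^{-1}y_j$. So it contains $K_\alpha$
for at most one $\alpha$, which can be read off bit by bit. Going through the
subgroups of $G$ thus computes $L(a)$ in polynomial time. A machine with tests can
now output the sum of the following terms:
\begin{itemize}
\item $m(a)$, provided that no member of $L(a)$ satisfies $\varphi$;
\item $g_\alpha(a)$, for each solution $\alpha$ such that $L(a)$ contains no
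lexicographically smaller solution.
\end{itemize}
If $\varphi$ is unsatisfiable, the sum is $m(a)$. If $\alpha^*\in L(a)$, the only
term is $g_{\alpha^*}(a)$. If $\alpha^*\notin L(a)$, the term
$g_{\alpha^*}(a)=\kappa$ is present and absorbs all others. Hence $f\in\NPt$.

\medskip\noindent\emph{Computing $f$ without tests.}
Suppose that a polynomial-time SRTM computes $f$. We claim that $\varphi$ is
unsatisfiable if and only if some path on $(\varphi,\mathcal X^\ell)$ has a weight
$sx^k$ such that $se\not\le\gamma$ and $p$ divides every $k_j$. This is an NP
condition, so the claim gives $\NP=\coNP$.

For $\beta\in\mathbb Z_p^\ell$, let
$z^\beta=(\gamma^{\beta_1},\dots,\gamma^{\beta_\ell})$. A monomial $\mu=sx^k$
satisfies $e\mu(z^\beta)=se\gamma^{k\cdot\beta}$. If $\varphi$ is satisfiable,
then $f(\varphi,z^{\alpha^*})=\gamma$. So every path whose exponents are all
divisible by $p$ has $se\le\gamma$.

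If $\varphi$ is unsatisfiable, then $f(\varphi,z^\beta)=e$ for all $\beta$. Taking
$\beta=0$ shows that the elements $se$ sum to $e$. As $e\not\le\gamma$, some path
has $se\not\le\gamma$. If one of its exponents were not divisible by $p$, we could
choose $\beta$ with $k\cdot\beta\equiv-1\pmod p$. This would give
$se\gamma^{-1}\le e$ and hence $se\le\gamma$, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:aperiodic}]
Let $T=\{0,1,\tau,1\oplus\tau\}$ be the semiring of subsets of the monoid
$\{1,\tau\}$ with $\tau^2=\tau$. Let $V$ be the set of subsets of $\{u,v\}$, under
union. The union-preserving map given by $\tau\{u\}=\{u,v\}$ and
$\tau\{v\}=\emptyset$ is idempotent, so it makes $V$ a $T$-semimodule. Let
$R=T\times V$, with componentwise sum and with product
$(b,U)(b',U')=(bb',\,bU'\cup b'U)$. This is a commutative idempotent semiring, and
$(b,U)^n=(b,bU)$ for all $n\ge2$. Writing $U$ for $(0,U)$, put
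\[
m_\ell=\{u,v\}\,x_0x_1\cdots x_\ell,
\qquad
g_\alpha=\{u\}\bigotimes_{\alpha_i=0}x_i\ \oplus\
\{v\}\Bigl(x_0\oplus\bigoplus_{\alpha_i=1}x_i\Bigr).
\]
Let $\Mon_\ell$ consist of the monomials that contain every variable and have
coefficient $\{u\}$ or $\{u,v\}$. Conditions (H1) and (H4) are clear.

All these polynomials depend only on the $T$-components $b_0,\dots,b_\ell$ of a
point. If some $b_i$ is $0$, then $m_\ell$ vanishes. Otherwise $m_\ell$ has value
$\{u,v\}$. The first summand of $g_\alpha$ is then $\{u\}$ if $b_i=1$ whenever
$\alpha_i=0$, and it is $\{u,v\}$ otherwise. The second summand is $\emptyset$ if
$b_0=\tau$ and $b_i=\tau$ whenever $\alpha_i=1$, and it is $\{v\}$ otherwise. So
$m_\ell\le g_\alpha$ fails only where
$b=(\tau,\tau^{\alpha_1},\dots,\tau^{\alpha_\ell})$. This gives (H2), with lists of
length at most one. At such a point $g_\alpha$ has value $\{u\}$, while every
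member of $\Mon_\ell$ has value $\{u,v\}$.

Finally, suppose that $m_\ell$ equals a sum of monomials. Evaluating at
$(1,\dots,1)$ shows that some summand has coefficient $\{u\}$ or $\{u,v\}$. This
summand contains every variable, because $m_\ell$ vanishes when one variable is
$0$ and the others are $1$. So (H3) holds, and Lemma~\ref{lem:hide} applies.
\end{proof}

\end{document}
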